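# A sharp threshold for posterior sampling from priors with Lipschitz scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu\propto e^{-V}$ be a distribution on $\mathbb R^d$, accessed through queries to $V$ and $\nabla V$. He, Lei, Shao and Zhang (2025) showed that polynomially many queries suffice to sample from $\mu$ when its second moment is polynomial and its scores along the Ornstein–Uhlenbeck process are $L$-Lipschitz for a constant $L$. We ask whether the same assumption lets one use $\mu$ as a prior, that is, sample from the posterior given a noisy linear measurement with precision matrix $Q$.

The answer has a sharp threshold. Polynomially many queries suffice when the condition number of $Q$ is at most $1+(1+\|Q\|)/L$. When it exceeds this value by a small relative amount $\eta$, the worst-case query complexity is $e^{\Theta(\eta d)}$ up to polynomial factors. More generally, for every $Q$ we determine the logarithm of the query complexity, up to a logarithmic factor, as an explicit function of the eigenvalues of $Q$. The lower bound is unconditional. It holds even against algorithms that can sample exactly from every denoising posterior of $\mu$.

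The algorithm rests on a fixed-point argument along the stochastic localization process. The same argument gives an approximate Prékopa theorem: marginals of fixed dimension of the denoising posteriors are log-concave up to a factor that is polynomial in the noise level and independent of $d$.

## 1 Introduction

We consider sampling problems attached to a distribution $\mu\propto e^{-V}$ on $\mathbb R^d$, where an algorithm may query $V$ and $\nabla V$ and does not know the normalizing constant. If $V$ is only assumed smooth, sampling from $\mu$ can take exponentially many queries [HZ25]. The theory of diffusion models (e.g., [CCL+23]) uses a stronger hypothesis. Let $\xi_t^{\mathsf{OU}}$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,g$, where $X\sim\mu$ and $g\sim\mathcal N(0,I)$ are independent. Fix $L\ge1$.

**Assumption 1.** For every $t\ge0$, the function $-\log\xi_t^{\mathsf{OU}}$ is $C^2$ and its Hessian has operator norm at most $L$.

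Under this assumption, Huang, Zou, Dong, Ma and Zhang [HZD+24] gave a quasi-polynomial sampler, and He, Lei, Shao and Zhang [HLSZ25] gave a polynomial one. The latter proof turns Assumption 1 into a covariance bound for the law of $X$ given $X$ plus isotropic Gaussian noise. That bound holds at every noise level and for every value of the observation, so the method also handles these *denoising posteriors*.

In most applications the observation is not isotropic. One sees $Y=AX+g$ for a known matrix $A$, as in deblurring or inpainting. With $Q=A^\top A$ and $b=A^\top Y$, the posterior is
$$
\mu_{Q,b}(x)\ \propto\ \mu(x)\exp\Big\{-\tfrac12x^\top Qx+\langle b,x\rangle\Big\}.
$$
Log-concave priors have log-concave posteriors for every $Q$. For general priors, posterior sampling is intractable under complexity assumptions, even when the prior is easy to sample [GJP+24, BH24, MRR26]. The priors in those reductions are discrete or nearly so, and they do not satisfy Assumption 1 with constant $L$. This leaves the following question.

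> *For which measurements does Assumption 1 on the prior make the posterior easy to sample?*

We answer it for every $Q$.

### 1.1 Main results

The algorithm is given $Q\succeq0$, $b$, $L$ and a target total variation error $\varepsilon$. It is also given a number $\Gamma\ge2$ that bounds $d$, $L$, $\|Q\|$, $\|b\|$, $1/\varepsilon$, and the second moments of $\mu$ and $\mu_{Q,b}$. The letters $c,C$ and the constants in $O(\cdot)$ are universal.

**Theorem 1 (the threshold).** *Let $Q\succ0$ have condition number $\kappa$, and put*
$$
\kappa_*=1+\frac{1+\|Q\|}{L},\qquad \eta=\Big(1-\frac{\kappa_*}{\kappa}\Big)_+ .
$$

*(a) If $\eta\le1/4$, then $\Gamma^{O(L)}e^{O(L\eta d)}$ queries suffice to sample from $\mu_{Q,b}$ under Assumption 1.*

*(b) Suppose $Q$ has two eigenvalues, each of multiplicity $d/2$, and $\eta d\ge C$. Then $e^{c\eta d}$ queries are necessary, in the sense of Theorem 2(b).*

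Thus, for constant $L$ and polynomially bounded parameters, the problem is polynomial up to $\kappa_*$ and exponential at any fixed relative distance beyond it. The transition window has relative width of order $(\log d)/d$.

For a general spectrum, define
$$
\omega(s)=\frac{Ls}{L+1+s},\qquad s\ge0 .
$$
The condition $\kappa\le\kappa_*$ says that the eigenvalues $q_1,\dots,q_d$ of $Q$ all lie in one window $[\omega(s),s]$. We measure the failure of this condition by the *defect*
$$
\mathcal D(Q)=\min_{s\ge0}\big\{m(s)+w(s)\big\},\qquad
m(s)=\#\{i:q_i<\omega(s)\},\quad
w(s)=\sum_{i:\,q_i>s}\Big(1-\frac{\omega(s)}{\omega(q_i)}\Big).
$$
An eigenvalue below the window costs one unit. An eigenvalue above it costs at most one unit, and less if it is close. The minimum is attained in $[0,\|Q\|]$, because $w$ is continuous and vanishes from $\|Q\|$ on, while $m$ is nondecreasing and lower semicontinuous.

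**Theorem 2 (every measurement).** *Let $Q\succeq0$ and $\mathcal D=\mathcal D(Q)$.*

*(a) Under Assumption 1, one can sample from $\mu_{Q,b}$ within total variation $\varepsilon$ using $\Gamma^{O(L+L^2\mathcal D)}$ queries.*

*(b) Let $\mathcal D\ge C$, and let $q_*$ be the least nonzero eigenvalue of $Q$. Consider the priors satisfying Assumption 1 for which $\mu$ and $\mu_{Q,0}$ have second moments at most $36d^2/\min\{1,q_*\}$. Any randomized algorithm that samples from $\mu_{Q,0}$ within total variation $1/2$ for all these priors makes at least $e^{c\mathcal D}$ queries in the worst case. If $\mathcal D\ge CL$, this remains true when a query may also request an exact sample from $\mu_{\sigma I,z}$, for any $\sigma\ge0$ and $z\in\mathbb R^d$.*

For example, observing $r$ of the $d$ coordinates with a common noise level has defect $\min\{r,d-r\}$. Any measurement of rank $r$ has defect at most $r$. So a bounded number of measurements can be handled with polynomially many queries at any polynomial signal-to-noise ratio, even for exponentially unlikely observations.

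The geometric reason for this last fact is a substitute for Prékopa's theorem.

**Theorem 3 (approximate Prékopa theorem).** *Let $\mu$ satisfy Assumption 1, let $\sigma>0$, and let $f$ be the density of the projection of $\mu_{\sigma I,z}$ onto a subspace of dimension $r$. There is a log-concave function $\hat f$ with*
$$
f\le\hat f\le(1+1/\sigma)^{2Lr}f .
$$

The closest earlier work is by Bruna and Han [BH24]. Building on Bauerschmidt and Bodineau [BB19], they sample the posterior from a score oracle when all covariances of $\mu_{\|Q\|I,z}$ are uniformly below $\|Q\|^{-1}\kappa/(\kappa-1)$. With the covariance bound of [HLSZ25], their condition becomes $\kappa<\kappa_*$. The easy side of the threshold is therefore essentially a combination of those two papers. Their evidence for sharpness concerns the uniform prior on the hypercube and relies on the low-degree method [Kun24]. We prove sharpness unconditionally within the class of Assumption 1, and we determine the cost beyond the threshold.

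Our algorithm follows the design of Koehler, Lee and Risteski [KLR22] for approximately low-rank Ising models. Moitra, Risteski and Rohatgi [MRR26] adapted part of that design to diffusion models. The cost in [KLR22] is exponential in the *magnitude* of the eigenvalues that lie, in our convention, above the window. Under Assumption 1 we reduce this to a polynomial factor per eigenvalue.

Two limitations should be noted. The exponents in Theorem 2 differ by a factor of order $L^2\log\Gamma$. Also, the lower bound uses the particular observation $Y=0$, and we do not locate the threshold for an observation drawn from the model.

### 1.2 Technical overview

**Hiding non-convexity from isotropic noise.** We use weakly observed coordinates $x$ and strongly observed coordinates $y$. The prior oscillates in $y$, with an amplitude $H(x)$ that depends on $x$. Observing $y$ at precision $\sigma$ exposes a potential $-a(\sigma)H(x)$. We arrange that $a(\sigma)\le\omega(\sigma)$, which is the amount of non-convexity that Assumption 1 allows, with equality at one chosen precision.

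Under isotropic noise, $x$ is also observed at precision $\sigma$, and this compensates for the exposed potential. If $x$ is observed at precision below $a(\sigma)$, there is room to hide a deep well. The main work is to verify Assumption 1 with the exact constant $L$, since any loss would move the threshold.

**Finding a good proposal.** To impose the eigenvalues above the window, we use rejection sampling from a linear tilt of an easy distribution. This fails if the target sits in a hole that all linear tilts avoid, such as the center of an annulus. A Poincaré inequality does not exclude such holes.

We couple all the tilts through one Brownian motion. This gives a random Lipschitz map from tilts to samples, and Brouwer's theorem shows that it is onto in the measured directions. The area formula then produces a deterministic tilt that reaches the target with good probability.

### 1.3 Organization

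Section 2 collects preliminaries. Section 3 studies anisotropic tilts and proves Theorem 3. Section 4 gives the algorithm, and Section 5 gives the lower bound. Two technical proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

Put $K=L+1$. We write $C^{\mathsf{PI}}(\nu)$ for the Poincaré constant of $\nu$, $\mathcal B_r(c)$ for an open Euclidean ball, and $M_+$ for the positive part of a symmetric matrix $M$. Let
$$
\Lambda_Q(z)=\log\int e^{-x^\top Qx/2+\langle z,x\rangle}\,\mu(dx).
$$
Its gradient and Hessian are the mean and covariance of $\mu_{Q,z}$. In particular, a covariance bound that holds for all $z$ is also a sub-Gaussian bound. We use the elementary relations
$$
0<\omega'\le\frac LK,\qquad s-\omega(s)\ge\frac sK,\qquad
1-\frac{\omega(s)}{\omega(q)}=\frac K{K+s}\Big(1-\frac sq\Big). \tag{1}
$$

If $\|\nabla^2V\|\le L$, the Cramér–Rao and Brascamp–Lieb inequalities give
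$$
\operatorname{cov}(\mu_{Q,z})\succeq(Q+LI)^{-1},\qquad
\operatorname{cov}(\mu_{Q,z})\preceq(Q-LI)^{-1}\ \text{ if }Q\succ LI. \tag{2}
$$
We also use Prékopa's theorem, the Bakry–Émery criterion and the Holley–Stroock perturbation principle in their standard forms (see [BGL14] for the last two).

### 2.2 The stochastic localization process

For $s=e^{-2t}/(1-e^{-2t})$, the computation in [HLSZ25, Section 3] gives
$$
\nabla^2\log\xi_t^{\mathsf{OU}}\Big(\frac z{\sqrt{s(1+s)}}\Big)=s(1+s)\Big(\operatorname{cov}(\mu_{sI,z})-\frac Is\Big). \tag{3}
$$
Hence the upper bound $\nabla^2\log\xi_t^{\mathsf{OU}}\preceq LI$ for all $t>0$ is equivalent to
$$
\operatorname{cov}(\mu_{sI,z})\preceq\Big(\frac1s+\frac L{s(1+s)}\Big)I=\frac I{s-\omega(s)}\qquad(s>0,\ z\in\mathbb R^d). \tag{4}
$$

Part (a) of the next lemma is the concatenation argument of [CE25] and [HLSZ25, Section 5.1]. Part (b) is the parallel coupling of Klartag and Lehec [KL25].

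**Lemma 4.** *Let $\nabla^2V\succeq-LI$ and $Q_0\succeq0$, with $\Lambda_{Q_0}$ finite everywhere. Suppose $\operatorname{cov}(\mu_{Q_0+uI,z})\preceq\theta(u)I$ for all $u\ge0$ and all $z$, where $\theta$ is locally bounded and*
$$
J=\liminf_{T\to\infty}\frac1T\exp\int_0^T\theta(u)\,du<\infty .
$$

*(a) $C^{\mathsf{PI}}(\mu_{Q_0,z})\le J$ for every $z$.*

*(b) There is a random $J$-Lipschitz map $z\mapsto X(z)$ such that $X(z)\sim\mu_{Q_0,z}$ for every $z$.*

*Proof.* Use one Brownian motion $B$ to solve, for all $z$,
$$
dZ_u=\nabla\Lambda_{Q_0+uI}(Z_u)\,du+dB(u),\qquad Z_0=z .
$$
Then $\nu_u=\mu_{Q_0+uI,Z_u}$ is the stochastic localization of $\mu_{Q_0,z}$. The path $(Z_u)$ has the law of $(z+uX+B(u))$, with $X\sim\mu_{Q_0,z}$ independent of $B$.

Approximate conservation of variance [CE25] states that $\operatorname{Var}_{\nu_0}f\le e^{\int_0^T\theta}\,\mathbb E\operatorname{Var}_{\nu_T}f$. For $T>L$, the measure $\nu_T$ is $(T-L)$-strongly log-concave and $\mathbb E\nu_T=\nu_0$. So $C^{\mathsf{PI}}(\nu_0)\le e^{\int_0^T\theta}/(T-L)$, which gives (a).

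By Grönwall's inequality, $z\mapsto Z_T$ is $e^{\int_0^T\theta}$-Lipschitz. Almost surely, $X(z)=\lim_T Z_T/T$ exists for all rational $z$. It has the required law and is $J$-Lipschitz. Extending by continuity gives (b). ∎

### 2.3 Sampling under a Poincaré inequality

**Lemma 5 (a consequence of [BCE+22]).** *Let $\nu\propto e^{-U}$ have $\|\nabla^2U\|\le\beta$, Poincaré constant at most $C_1$ and second moment at most $M$. One can sample from $\nu$ within total variation $\varepsilon$ using $\operatorname{poly}(d,\beta,C_1,M,1/\varepsilon)$ queries to $\nabla U$.*

The initialization bound needed for this statement is in Appendix A.1.

## 3 The covariance and the marginals of tilted distributions

In this section and the next, $\mu$ satisfies Assumption 1.

### 3.1 Measurements inside a window

The following is the Hubbard–Stratonovich argument of [BB19, BH24], applied to (4).

**Lemma 6.** *If $\omega(s)I\prec W\preceq sI$, then $\operatorname{cov}(\mu_{W,z})\preceq(W-\omega(s)I)^{-1}$ for all $z$.*

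*Proof.* Put $S=sI-W$ and $\chi=1/(s-\omega(s))$, so that $\chi S\prec I$. For a standard Gaussian $g$,
$$
e^{\Lambda_W(z)}=\mathbb E\,e^{\Lambda_{sI}(z+S^{1/2}g)}.
$$
By (4), $\Lambda_{sI}-\frac\chi2\|\cdot\|^2$ is concave. The quadratic form
$$
\chi\|z+S^{1/2}g\|^2-\|g\|^2-z^\top(\chi^{-1}I-S)^{-1}z
$$
has maximum zero over $g$ for each $z$, so it is concave in $(z,g)$. By Prékopa's theorem, $\Lambda_W(z)-\frac12z^\top(\chi^{-1}I-S)^{-1}z$ is concave. Finally, $\chi^{-1}I-S=W-\omega(s)I$. ∎

**Corollary 7.** *Let $s\ge0$, $\omega(s)I\preceq W\preceq sI$ and $\delta>0$. Then $\operatorname{cov}(\mu_{W+uI,z})\preceq(K/u)I$ for all $u>0$, and Lemma 4 applies to $Q_0=W+\delta I$ with $J\le(1+2L/\delta)^K$.*

*Proof.* By (1), $\omega(s)+u-\omega(s+u)\ge u/K$. Apply Lemma 6 to $W+uI$ and $s+u$. In Lemma 4, take $\theta(u)=K/(u+\delta)$ for $u\le2L$, and $\theta(u)=1/(u-L)$ afterwards, using (2). ∎

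### 3.2 A covering lemma

**Lemma 8.** *Let $\Phi:\mathbb R^r\to\mathbb R^r$ be a random $J$-Lipschitz map. Suppose $\mathbb E\Phi=\nabla G$ for a strongly convex $G$, and $\sup_y\mathbb E\|\Phi(y)-\nabla G(y)\|^p<\infty$ for every $p$. Then for every Borel function $\varphi\ge0$,*
$$
\int\mathbb E\,\varphi(\Phi(y))\,dy\ \ge\ J^{-r}\int\varphi(x)\,dx .
$$

*Proof.* Let $\Delta=\Phi-\nabla G$. By Markov's inequality with $p=2r+2$ and the Borel–Cantelli lemma, almost surely $\|\Delta(y)\|\le\|y\|^{1/2}$ for all but finitely many $y\in\mathbb Z^r$. Since $\Delta$ is $2J$-Lipschitz, $\|\Delta(y)\|=o(\|y\|)$ on $\mathbb R^r$.

By strong convexity, for each $x$ we then have $\langle\Phi(y)-x,y\rangle>0$ on all large spheres. Brouwer's theorem gives a solution of $\Phi(y)=x$. So $\Phi$ is almost surely onto, and the area formula gives
$$
J^r\int\varphi(\Phi(y))\,dy\ge\int\varphi(\Phi(y))\,|\det D\Phi(y)|\,dy\ge\int\varphi .
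$$
Take expectations. ∎

### 3.3 Proof of Theorem 3

Let $E$ be the subspace and put $\beta=L+\sigma$. For $v\in E$, let $\Lambda(v)=\Lambda_{\sigma I}(z+v)-\Lambda_{\sigma I}(z)$. By (2), $\Lambda$ is $\beta^{-1}$-strongly convex. The projection of $\mu_{\sigma I,z+v}$ has density $f_v(x)=f(x)e^{\langle v,x\rangle-\Lambda(v)}$. Hence $\max_vf_v(x)=f(x)e^{\Lambda^*(x)}$, where $\Lambda^*$ is the Legendre transform. Define
$$
\hat f=(\beta/2\pi)^{r/2}e^{-\Lambda^*}.
$$

The function $f_v(x)e^{\beta\|x\|^2/2}$ is an integral of log-convex functions, so it is log-convex. Thus $f_v$ is continuous, and for each $x$ there is a vector $p$ with $f_v(x+h)\ge f_v(x)e^{\langle p,h\rangle-\beta\|h\|^2/2}$ for all $h\in E$. Integrating over $h$ gives $f_v(x)\le(\beta/2\pi)^{r/2}$. Therefore $f\le\hat f$.

For the other direction, (4) shows that Lemma 4 applies to $Q_0=\sigma I$ with $J=\sigma^{-1}(1+1/\sigma)^L$. Apply Lemma 8 to the projection of $v\mapsto X(z+v)$ onto $E$. Since $\varphi$ is arbitrary, for almost every $x$,
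$$
J^{-r}\le\int_Ef_v(x)\,dv\le f(x)e^{\Lambda^*(x)}(2\pi\beta)^{r/2}.
$$
The second step uses the strong convexity of $\Lambda$. By continuity, $\hat f\le(\beta J)^rf$ everywhere. Finally,
$$
\beta J=(1+L/\sigma)(1+1/\sigma)^L\le(1+1/\sigma)^{2L}.\qquad∎
$$

## 4 Rejection sampling with tilted proposals

Fix $s\in[0,\|Q\|]$, and write $m=m(s)$ and $w=w(s)$. Put $\delta=1/(2\Gamma^2)$. The law $\pi=\mu_{Q+\delta I,b}$ is obtained from $\mu_{Q,b}$ by accepting a sample $X$ with probability $e^{-\delta\|X\|^2/2}$. Rejection has probability at most $\delta\Gamma/2=1/(4\Gamma)$. So $\pi$ is within $\varepsilon/4$ of $\mu_{Q,b}$ and has second moment at most $2\Gamma$. We will sample from $\pi$.

Let $W$ be $Q$ with its eigenvalues clipped to $[\omega(s),s]$. Then
$$
Q+\delta I=Q_0+P-N,\qquad Q_0=W+\delta I,\quad P=(Q-sI)_+,\quad N=(\omega(s)I-Q)_+ . \tag{5}
$$
The matrix $N$ has rank $m$. By Corollary 7, every $\mu_{Q_0,z}$ has Poincaré constant $\Gamma^{O(L)}$.

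### 4.1 The acceptance probability

For $y$ in the range of $P$, define
$$
G_z(y)=\Lambda_{Q_0}(z-P^{1/2}y)+\tfrac12\|y\|^2 .
$$
This function is $1$-strongly convex. Completing the square gives
$$
\mathbb E_{X\sim\mu_{Q_0,\,z-P^{1/2}y}}\ e^{-\|y-P^{1/2}X\|^2/2}=e^{\Lambda_{Q_0+P}(z)-G_z(y)} . \tag{6}
$$
The left side is the acceptance probability when this tilt is used as a proposal for $\mu_{Q_0+P,z}$. Its best value is $e^{-\operatorname{gap}(z)}$, where
$$
\operatorname{gap}(z)=\min_yG_z(y)-\Lambda_{Q_0+P}(z).
$$

On the range of $P$ we have $Q_0=(s+\delta)I$. By Lemma 6 and (1), the covariance of every $\mu_{Q_0,z}$ on this subspace is at most $\chi:=K/(s+\delta)$. At the minimizer of $G_z$ we have $y=P^{1/2}\mathbb EX$, so Jensen's inequality in (6) gives the bound of [KLR22]:
$$
\operatorname{gap}(z)\le\tfrac12\chi\operatorname{tr}P . \tag{7}
$$
When $P$ has large eigenvalues, we need the following improvement.

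**Lemma 9.** *If $s\le2K$, then $\operatorname{gap}(z)=O(L^2w\log\Gamma)$ for every $z$.*

*Proof.* Split $P=P_1+P_2$, where $P_1$ carries the eigenvalues greater than $1/(2\chi)$. Let $r$ be the rank of $P_1$. For $q>s$, considering $q\le2s$ and $q>2s$ separately shows that
$$
\min\{1,\chi(q-s)\}\le2K(1-s/q).
$$
By (1) and $s\le2K$, we get
$$
r/2+\chi\operatorname{tr}P_2\le6Kw . \tag{8}
$$
If $r=0$, the claim follows from (7). Assume $r\ge1$.

Write $y=(y_1,y_2)$ according to the splitting. Let $y_2(y_1)$ minimize $G_z(y_1,\cdot)$, and put $G(y_1)=G_z(y_1,y_2(y_1))$. Then $G$ is $1$-strongly convex. Since $I\preceq\nabla^2G_z\preceq(1+K\|P\|/\delta)I$, the map $y_2(\cdot)$ is $\Gamma^{O(1)}$-Lipschitz.

Take the coupling $X(\cdot)$ given by Corollary 7. With $y=(y_1,y_2(y_1))$, define
$$
\Phi_i(y_1)=y_i-P_i^{1/2}X(z-P^{1/2}y),\qquad i=1,2 .
$$
Then $\mathbb E\Phi_1=\nabla G$ and $\mathbb E\Phi_2=0$. The map $\Phi_1$ is $J_1$-Lipschitz with $J_1=\Gamma^{O(L)}$, and its centered values are uniformly sub-Gaussian.

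The sub-Gaussian bound on the range of $P$ gives, for an independent standard Gaussian $g$,
$$
\mathbb E\,e^{\|\Phi_2\|^2/2}=\mathbb E\,e^{\langle g,\Phi_2\rangle}\le\det(I-\chi P_2)^{-1/2}\le e^{\chi\operatorname{tr}P_2}.
$$
By the Cauchy–Schwarz inequality and (6),
$$
\mathbb E\,e^{-\|\Phi_1\|^2/4}
\le\Big(\mathbb E\,e^{-(\|\Phi_1\|^2+\|\Phi_2\|^2)/2}\Big)^{1/2}\Big(\mathbb E\,e^{\|\Phi_2\|^2/2}\Big)^{1/2}
\le e^{(\chi\operatorname{tr}P_2-\operatorname{gap}(z))/2}\,e^{-(G(y_1)-\min G)/2}.
$$
Integrate over $y_1$. By Lemma 8, the left side has integral at least $J_1^{-r}(4\pi)^{r/2}$. By strong convexity, the last factor has integral at most $(4\pi)^{r/2}$. Hence
$$
\operatorname{gap}(z)\le\chi\operatorname{tr}P_2+2r\log J_1,
$$
and (8) finishes the proof. ∎

### 4.2 Windows at high precision

For large $s$, no rejection step is needed to impose $P$.

**Lemma 10.** *If $s>2K$, then $C^{\mathsf{PI}}(\mu_{Q_0+P,z})\le\Gamma^{O(1)}e^{2w}$ for every $z$.*

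*Proof.* Put $S=(2LI-W)_+$ and $Q_1=Q_0+S$. Then $2LI\preceq Q_1\preceq(s+\delta)I$. Lemma 6 and (1) give $\nabla^2\Lambda_{Q_1}\preceq(S+\frac\delta KI)^{-1}$. Define
$$
\Psi(z)=\min_y\big\{\Lambda_{Q_1}(z-P^{1/2}y)+\tfrac12\|y\|^2\big\}.
$$
Then $\Psi(z)-\frac12z^\top(S+\frac\delta KI)^{-1}z$ is an infimum of concave functions, so it is concave.

We first show that $\Lambda_{Q_1+P}-\Psi$ has oscillation at most $2w$. The Legendre transform of $\Psi$ is $\Lambda_{Q_1}^*(x)+\frac12x^\top Px$. By the envelope theorem,
$$
\frac d{dt}\Lambda_{Q_1+tP}^*(x)=\tfrac12x^\top Px+\tfrac12\operatorname{tr}(P\Sigma_t),
$$
where $\Sigma_t$ is the covariance of the unique $\mu_{Q_1+tP,z'}$ with mean $x$. Integrate over $t\in[0,1]$ and use both bounds in (2). It follows that $\Lambda_{Q_1+P}^*-\Psi^*$ takes values in an interval of length at most
$$
\frac12\sum_{q_i>s}\int_s^{q_i}\Big(\frac1{q-L}-\frac1{q+L}\Big)dq
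\le\frac{4L}{3s}\sum_{q_i>s}\Big(1-\frac s{q_i}\Big)\le2w .
$$
The Legendre transform reverses order, so the same holds for $\Lambda_{Q_1+P}-\Psi$.

Now we argue as in [BB19]. The law $\mu_{Q_0+P,z}$ is a mixture of the $L$-strongly log-concave laws $\mu_{Q_1+P,\,z+S^{1/2}g}$, with mixing density
$$
\rho(g)\propto\exp\big\{\Lambda_{Q_1+P}(z+S^{1/2}g)-\tfrac12\|g\|^2\big\}.
$$
With $\Psi$ in place of $\Lambda_{Q_1+P}$, this density would be strongly log-concave with parameter $\delta/(\delta+2LK)$. By the Holley–Stroock principle, $C^{\mathsf{PI}}(\rho)\le e^{2w}(1+2LK/\delta)$.

For a test function $f$,
$$
\|\nabla_g\mathbb E[f\mid g]\|^2=\|S^{1/2}\operatorname{Cov}(f,X\mid g)\|^2\le2\operatorname{Var}(f\mid g)\le\tfrac2L\,\mathbb E[\|\nabla f\|^2\mid g].
$$
The law of total variance gives $C^{\mathsf{PI}}(\mu_{Q_0+P,z})\le(1+2C^{\mathsf{PI}}(\rho))/L$. ∎

### 4.3 The algorithm and its analysis

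If $s>2K$, we replace the pair $(Q_0,P)$ by $(Q_0+P,0)$ from now on. The identity $Q+\delta I=Q_0+P-N$ still holds, and the gap becomes zero.

Identify the range of $N$ with $\mathbb R^m$, and let $\mathcal G=\{c\in\mathbb Z^m:\|c\|_\infty\le3\Gamma^2\}$. If $m=0$, this is a single point.

> **Algorithm 1 (posterior sampling).**
>
> 1. For each $c\in\mathcal G$, put $z_c=b+N^{1/2}c$ and find $y_c$ with $G_{z_c}(y_c)\le\min G_{z_c}+1$.
> 2. Compute $p_c=\exp\{G_{z_c}(y_c)-\|c\|^2/2\}$, up to a common factor.
> 3. Draw $c$ with probability proportional to $p_c$, and draw $X\sim\mu_{Q_0,\,z_c-P^{1/2}y_c}$.
> 4. If $\|N^{1/2}X-c\|_\infty\le1/2$, output $X$ with probability
> $$\exp\big\{\tfrac12\|N^{1/2}X-c\|^2-\tfrac m8-\tfrac12\|P^{1/2}X-y_c\|^2\big\}.$$
> 5. If nothing was output, return to step 3.

**Proposition 11.** *Let $\Xi\ge\Gamma$, and suppose that $C^{\mathsf{PI}}(\mu_{Q_0,z})\le\Xi$ and $\operatorname{gap}(z)\le\log\Xi$ for all $z$. Then Algorithm 1 can be implemented with $(\Xi\,\Gamma^m)^{O(1)}$ queries so that its output is within $\varepsilon$ of $\mu_{Q,b}$.*

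*Proof.* First suppose that all steps are exact, and let $Z=e^{\Lambda_{Q+\delta I}(b)}$. Completing squares gives, for every $c$,
$$
Z\pi(x)=p_c\,\mu_{Q_0,\,z_c-P^{1/2}y_c}(x)\exp\big\{\tfrac12\|N^{1/2}x-c\|^2-\tfrac12\|P^{1/2}x-y_c\|^2\big\}.
$$
So the output has the law of $\pi$ conditioned on $N^{1/2}X$ lying in a unit cube centered on $\mathcal G$. Since $\mathbb E_\pi\|N^{1/2}X\|^2\le2\Gamma^2$, this event fails with probability at most $1/(4\Gamma)\le\varepsilon/4$.

We have $\langle c,N^{1/2}x\rangle-\|c\|^2/2\le x^\top Nx/2$, and therefore
$$
p_c\le e\,\Xi\exp\{\Lambda_{Q_0+P}(z_c)-\|c\|^2/2\}\le e\,\Xi Z .
$$
Each round thus succeeds with probability at least $e^{-m/8}/(2e\,\Xi|\mathcal G|)$, and $|\mathcal G|=\Gamma^{O(m)}$.

It remains to implement the steps. Jensen's inequality gives $\Lambda_{Q_0}(0)\ge-\Gamma\|Q_0\|/2$, while $\Lambda_{Q_0}(z)\le\|z\|^2/(2\delta)$. By convexity, $\|\nabla\Lambda_{Q_0}(0)\|\le\Gamma^{O(1)}$. Also $\nabla^2\Lambda_{Q_0}\preceq\Xi I$. Hence $\mu_{Q_0,z}$ has second moment $\operatorname{poly}(\Xi,\|z\|)$, and Lemma 5 applies to it.

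Empirical means then estimate $\nabla\Lambda_{Q_0}(z)$, and Riemann sums along a segment estimate $\Lambda_{Q_0}(z)-\Lambda_{Q_0}(0)$. By Chebyshev's inequality, error and failure probability $\varepsilon'$ cost $\operatorname{poly}(\Xi,\|z\|,1/\varepsilon')$ queries.

Each $G_{z_c}$ is $1$-strongly convex and $\Xi^{O(1)}$-smooth, with $\|\nabla G_{z_c}(0)\|\le\Xi^{O(1)}$. Gradient descent with these estimates therefore finds $y_c$ in $\Xi^{O(1)}$ steps, with iterates of norm $\Xi^{O(1)}$. Estimate each $\log p_c$, up to a common constant, within $\varepsilon/20$. This changes the output density by a factor between $e^{-\varepsilon/10}$ and $e^{\varepsilon/10}$.

Finally, stop after $(\Xi\,\Gamma^m)^{O(1)}$ rounds, and take $\varepsilon'=(\Xi\,\Gamma^m)^{-C}$ in all estimation and sampling calls. The stopping event, the estimation failures and the sampling errors then contribute at most $\varepsilon/4$ in total. ∎

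*Proof of Theorem 2(a).* Choose $s$ with $m+w=\mathcal D$. By Corollary 7 and Lemmas 9 and 10, Proposition 11 applies with $\Xi=\Gamma^{O(L+L^2w)}$. ∎

*Proof of Theorem 1(a).* Note that $\kappa_*/\kappa=q_{\min}/\omega(q_{\max})$. If $\eta=0$, then $s=q_{\max}$ shows that $\mathcal D=0$, and Theorem 2(a) applies.

Otherwise choose $s$ with $\omega(s)=q_{\min}$, so that $m=0$ and $w\le\eta d$. If $s>2K$, use Lemma 10. If $s\le2K$, then (1) gives $1-s/q_{\max}\le3\eta\le3/4$. Hence $q_{\max}-s\le12\eta s$, and (7) gives $\operatorname{gap}(z)\le6K\eta d$. In both cases Proposition 11 applies with $\Xi=\Gamma^{O(L)}e^{O(L\eta d)}$. ∎

## 5 The lower bound

Assumption 1 is invariant under rotations, so we take $Q$ diagonal. We have $w(0)=\operatorname{rank}Q\ge\mathcal D$ and $w(\|Q\|)=0$. Choose $s>0$ with $w:=w(s)=\mathcal D/2$. By the definition of the defect, $m(s)\ge\mathcal D/2$.

Put $\lambda=\omega(s)$. If $\lambda<\omega(q_*)/2$, every nonzero eigenvalue would contribute more than $1/2$ to $w$, which is impossible. Hence
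$$
\lambda\ge\omega(q_*)/2\ge\min\{1,q_*\}/6 . \tag{9}
$$

In this section let $m=\lfloor c_1\mathcal D\rfloor\ge1$, where $c_1\le1/2$ is a small universal constant chosen last. Write points of $\mathbb R^d$ as $(x,y,v)$, where

- $x\in\mathbb R^m$ consists of coordinates with eigenvalue less than $\lambda$, and $Q_x$ is the corresponding block of $Q$;
- $y\in\mathbb R^n$ consists of all coordinates with eigenvalue greater than $s$, which we label $q_1,\dots,q_n$;
- $v$ consists of the remaining coordinates.

Note that $w\le n$.

### 5.1 An oscillating factor preserved by the heat flow

Let $\phi_0=1$, and for $j\ge1$ let $\phi_j(y)=\mathbb E\cos(y\|g_j\|)$ with $g_j\sim\mathcal N(0,I_{4j})$. For $h\in[0,1/4]$ and $y\in\mathbb R$, define
$$
\psi(h,y)=\sum_{j\ge0}\frac{h^j}{j!}\,\phi_j(y),\qquad\ell=\log\psi,\qquad\gamma=1-\ell_h .
$$
Subscripts on $\ell$ denote partial derivatives. The next lemma is proved in Appendix A.2.

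**Lemma 12.** *There are universal constants $C_0\ge1$ and $c_0\in(0,1/2]$ such that the following hold.*

*(a) $0.7\le\psi\le1.3$ and $\psi(h,0)=e^h$. For $t\ge0$ and $g\sim\mathcal N(0,1)$,*
$$
\mathbb E\,\psi(h,y+\sqrt t\,g)=\psi\Big(\frac h{(1+t)^2},\frac y{\sqrt{1+t}}\Big).
$$

*(b) $0\le\gamma\le3$, $\ \ell_{hh}\le3\gamma$, $\ \ell_{hy}^2\le2C_0\gamma$ and $|\ell_{yy}|\le C_0h$.*

*(c) $|\ell_{hh}|,|\ell_{hy}|\le C_0$ and $\ell_h\ge-1+c_0-C_0h$.*

For $\sigma\in(0,\infty]$, with $\omega(\infty)=L$, set
$$
a(\sigma)=\frac{4\lambda}{(1+\lambda/\omega(\sigma))^2}=\frac{a(\infty)}{(1+k^2/\sigma)^2},\qquad k^2=\frac{\lambda K}{L+\lambda}.
$$
The function $a$ is increasing. The inequalities $2-t\le4/(1+t)^2\le1/t$ for $t>0$, together with $\lambda<L$, give
$$
\lambda\Big(2-\frac\lambda{\omega(\sigma)}\Big)\le a(\sigma)\le\omega(\sigma),\qquad\lambda\le a(\infty)\le4\lambda,\qquad k^2\le2a(\infty). \tag{10}
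$$

Let $h_0\le1/72$ be a small universal constant. Call $H\in C^2(\mathbb R^m)$ *admissible* if
$$
0\le H\le\frac{h_0n}{a(\infty)},\qquad-\tfrac14I\preceq\nabla^2H\preceq I .
$$
For admissible $H$, and with $k_\sigma=k/\sqrt{1+k^2/\sigma}$, define
$$
F_\sigma(x,y)=\sum_{i=1}^n\ell\Big(\frac{a(\sigma)H(x)}n,\ k_\sigma y_i\Big),\qquad
\mu^H\propto\exp\Big\{F_\infty(x,y)-\frac\alpha2\|(x,y,v)\|^2\Big\}.
$$
The parameter $\alpha>0$ is fixed in Section 5.3. The potential $V$ is the negative of the displayed exponent. By Lemma 12(a), for $g\sim\mathcal N(0,I_n)$,
$$
\mathbb E\,e^{F_\infty(x,\,y+g/\sqrt\sigma)}=e^{F_\sigma(x,y)} . \tag{11}
$$

### 5.2 Verifying Assumption 1

**Lemma 13.** *If $H$ is admissible and $0<\alpha\le c_0L/2$, then $\mu^H$ satisfies Assumption 1. Moreover, $C^{\mathsf{PI}}(\mu^H_{\sigma I,z})\le e^{4L}/\alpha$ for all $\sigma\ge0$ and all $z$.*

*Proof.* **Step 1: $\nabla^2F_\sigma\preceq a(\sigma)I$.** Write $a=a(\sigma)$ and $h=aH/n$, so that $h\le h_0$. Since $H\ge0$ and $\nabla^2H\preceq I$, we have $\|\nabla H\|^2\le2H$. Together with (10), this gives
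$$
\|\nabla h\|^2\le2ah/n,\qquad k_\sigma^2h\le2h_0a .
$$
The second derivative of the $i$-th summand of $F_\sigma$ in a direction $(\dot x,\dot y)$ is
$$
(1-\gamma)\frac an\,\dot x^\top\nabla^2H\,\dot x+\ell_{hh}\langle\nabla h,\dot x\rangle^2+2k_\sigma\ell_{hy}\langle\nabla h,\dot x\rangle\dot y_i+k_\sigma^2\ell_{yy}\dot y_i^2 . \tag{12}
$$
Put $e_0=a\|\dot x\|^2/n$. Lemma 12(b) bounds the four terms as follows.

- The first is at most $\max\{1-\gamma,(\gamma-1)/4\}\,e_0\le(1-\gamma/6)e_0$.
- The second is at most $6h_0\gamma e_0\le\gamma e_0/12$.
- The third is at most $4\sqrt{\gamma e_0}\,\sqrt{C_0k_\sigma^2h}\,|\dot y_i|\le\gamma e_0/12+48C_0k_\sigma^2h\,\dot y_i^2$.
- The fourth is at most $C_0k_\sigma^2h\,\dot y_i^2$.

The multiples of $\gamma e_0$ cancel, leaving at most $e_0+98C_0h_0a\,\dot y_i^2$. Sum over $i$ and take $h_0\le1/(98C_0)$.

**Step 2: smoothness at time zero.** Take $\sigma=\infty$ in (12) and use Lemma 12(c). The first term is at least $-(1-c_0+C_0h_0)e_0$. The other three have total absolute value at most $C\sqrt{h_0}\,(e_0+a\dot y_i^2)$. For small $h_0$, this gives $\nabla^2F_\infty\succeq-(1-c_0/2)a(\infty)I$. Since $a(\infty)\le L$ and $\alpha\le c_0L/2$, Step 1 and this bound show that $\|\nabla^2V\|\le L$.

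**Step 3: the covariance bound.** Let $\sigma\ge0$, $\rho=\sigma+\alpha$ and $a=a(\rho)<\rho$. Integrate out $y$ and $v$ using (11). Up to an additive constant, $\Lambda_{\sigma I}(z)-\frac{\|z\|^2}{2(\rho-a)}$ equals
$$
\log\int\exp\Big\{F_\rho\big(x,\tfrac{z_y}\rho\big)-\tfrac a2\big\|\big(x,\tfrac{z_y}\rho\big)\big\|^2-\tfrac{\rho-a}2\big\|x-\tfrac{z_x}{\rho-a}\big\|^2\Big\}\,dx-c'\|z_y\|^2-c''\|z_v\|^2,
$$
where $2c'=\frac1{\rho-a}-\frac1\rho-\frac a{\rho^2}\ge0$ and $2c''=\frac1{\rho-a}-\frac1\rho\ge0$. By Step 1, the exponent is jointly concave in $(x,z)$. Prékopa's theorem, (10) and (1) give
$$
\operatorname{cov}(\mu^H_{\sigma I,z})\preceq\frac I{\rho-a(\rho)}\preceq\Big(\frac1\rho+\frac{Ka(\rho)}{\rho^2}\Big)I . \tag{13}
$$

For $\sigma>0$, we have $\rho-a(\rho)\ge\rho-\omega(\rho)\ge\sigma-\omega(\sigma)$. So (4) holds, which is the upper Hessian bound for all $t>0$. For the lower bound, Step 2, (2) and (3) give
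$$
\nabla^2\log\xi_t^{\mathsf{OU}}\succeq-\frac{L(1+\sigma)}{\sigma+L}\,I\succeq-LI .
$$
This proves Assumption 1.

Finally, $\int_0^\infty Ka(\rho)\rho^{-2}\,d\rho=Ka(\infty)/k^2\le4L$. Lemma 4(a) and (13) give the Poincaré bound. ∎

### 5.3 Hiding a well in the posterior

By Lemma 12(a), the $x$-marginal of the posterior $\mu^H_{Q,0}$ is proportional to
$$
\exp\Big\{\lambda'H(x)-\tfrac12x^\top Q_xx-\tfrac\alpha2\|x\|^2\Big\},\qquad\lambda'=\frac1n\sum_{i=1}^na(q_i+\alpha). \tag{14}
$$
Put $\tau=w/n\in(0,1]$. By (10), $\lambda'\ge(1+\tau)\lambda$, and hence $0\preceq Q_x/\lambda'\preceq(1-\tau/2)I$. An admissible $H$ can therefore cancel $Q_x$ and still have curvature $\tau/2$ to spare. We use this curvature to hide a well in one of many disjoint balls, as in [HZ25].

Fix a bounded, concave, nondecreasing $C^2$ function $\Theta$ on $[0,\infty)$ with $\Theta(t)=t$ on $[0,1]$ and $2t|\Theta''(t)|\le1/8$. To obtain one, let $\Theta'$ decrease from $1$ to $0$ as a smooth function of $\log t$, with slope at most $1/16$ in absolute value.

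Let $\beta(x)=(1-\|x\|^2)_+^3/48$. Then $\|\nabla^2\beta\|\le1/8$, and $\beta\ge1/120$ on $\mathcal B_{1/2}(0)$. Set
$$
c_2=\frac{h_0}{4(1+\sup\Theta)},\qquad R^2=\frac{c_2n}\lambda,\qquad r=\frac R9,\qquad\alpha=\frac m{R^2}.
$$
Since $n\ge\mathcal D/2$, we have $\alpha\le2c_1\lambda/c_2\le c_0L/2$ for small $c_1$.

Let $\mathcal C$ be a maximal $4r$-separated subset of $\mathcal B_{8r}(0)$. A volume comparison gives $|\mathcal C|\ge2^m$. Define a base function $H_\circ$ and its perturbations by
$$
H_\circ(x)=R^2\,\Theta\Big(\frac{x^\top Q_xx}{2\lambda'R^2}\Big),\qquad
H_c(x)=H_\circ(x)+\tau r^2\beta\Big(\frac{x-c}r\Big)\quad(c\in\mathcal C).
$$
Write $\mu^\circ$ and $\mu^c$ for the corresponding priors, and let $U_c=\{(x,y,v):x\in\mathcal B_r(c)\}$.

**Lemma 14.** *The functions $H_\circ$ and $H_c$ are admissible. The second moments of $\mu^c$ and $\mu^c_{Q,0}$ are at most $36d^2/\min\{1,q_*\}$, and $\mu^c_{Q,0}(U_c)\ge9/10$.*

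*Proof.* The properties of $\Theta$ give $-\frac18I\preceq\nabla^2H_\circ\preceq(1-\frac\tau2)I$. The added bump has Hessian of norm at most $\tau/8$. Also
$$
0\le H_\circ\le H_c\le(1+\sup\Theta)R^2=h_0n/(4\lambda).
$$
So these functions are admissible.

The oscillation of $F_\infty$ is at most $n$. Hence $\mu^c$ and $\mu^c_{Q,0}$ each have density at most $e^n$ with respect to a centered Gaussian of covariance at most $I/\alpha$. Under either law, $\mathbb E\,e^{\alpha\|X\|^2/4}\le e^n2^{d/2}$. By Jensen's inequality, $\mathbb E\|X\|^2\le6d/\alpha\le6d^2/\lambda$. Now use (9).

We have $\lambda'H_\circ(x)\le\frac12x^\top Q_xx$, with equality on $\mathcal B_R(0)$. So the integral of (14) for $H=H_c$ outside $\mathcal B_r(c)$ is at most
$$
(2\pi/\alpha)^{m/2}=(9r)^m(2\pi/m)^{m/2}.
$$
The ball $\mathcal B_{r/2}(c)$ contains an open cube of side $r/\sqrt m$. The integral over it is therefore at least
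$$
(r/\sqrt m)^m\exp\{\lambda\tau r^2/120-m/2\}.
$$
Since $\lambda\tau r^2=c_2\mathcal D/162$, the ratio of the second integral to the first is at least $e^{c_2\mathcal D/19440}\,38^{-m}$. This is at least $9$ when $c_1$ is small. ∎

Denoising samples reveal little about the position of the well.

**Lemma 15.** *For all $\sigma\ge0$ and $z$, $\ \sum_{c\in\mathcal C}\mathsf{TV}(\mu^c_{\sigma I,z},\mu^\circ_{\sigma I,z})\le164e^{4L}$.*

*Proof.* Call the two laws $\nu^c$ and $\nu^\circ$. Let $U_c'=\{x\in\mathcal B_{2r}(c)\}$ and $\epsilon_c=\nu^\circ(U_c')$. These sets are disjoint, so $\sum_c\epsilon_c\le1$.

Apply the Poincaré inequality of Lemma 13 to the $1/r$-Lipschitz function that equals $1$ on $U_c$, equals $0$ outside $U_c'$, and is linear in $\|x-c\|$ in between. This gives
$$
\nu^c(U_c)\le\frac{e^{4L}}{\alpha r^2}\cdot\frac{\nu^c(U_c'\setminus U_c)}{1-\nu^c(U_c')}.
$$
The laws $\nu^c$ and $\nu^\circ$ are proportional outside $U_c$, so the last ratio is the same for both. Also $\alpha r^2=m/81\ge1/81$. If $\epsilon_c\le1/2$, it follows that
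$$
\mathsf{TV}(\nu^c,\nu^\circ)\le\max\{\nu^c(U_c),\nu^\circ(U_c)\}\le162e^{4L}\epsilon_c .
$$
If $\epsilon_c>1/2$, the distance is at most $2\epsilon_c$. Sum over $c$. ∎

### 5.4 Proofs of Theorems 2(b) and 1(b)

By Lemmas 13 and 14, every $\mu^c$ belongs to the class in Theorem 2(b). Consider an algorithm that makes at most $T$ queries. For each $c$, couple its runs on $\mu^\circ$ and $\mu^c$, using the same internal randomness and an optimal coupling of each oracle answer, until the answers first differ.

The potentials of $\mu^c$ and $\mu^\circ$, and their gradients, agree outside $U_c$. So a query to $V$ or $\nabla V$ separates the two runs for at most one $c$. By Lemma 15, for a sample query the probabilities of separation sum over $c$ to at most $164e^{4L}$. The output of the run on $\mu^\circ$ lies in at most one $U_c$. Therefore
$$
\sum_{c\in\mathcal C}\Pr_{\mu^c}[\text{output}\in U_c]\le1+\Delta T,
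$$
where $\Delta=1$ without sample queries and $\Delta=164e^{4L}$ with them.

If the algorithm has error at most $1/2$, Lemma 14 shows that each summand is at least $2/5$. Hence
$$
T\ge\Big(\tfrac25\,2^{\lfloor c_1\mathcal D\rfloor}-1\Big)\Big/\Delta,
$$
which proves Theorem 2(b).

For Theorem 1(b), let $s\ge0$. If $\omega(s)>q_{\min}$, then $m(s)\ge d/2$. Otherwise $w(s)\ge\eta d/2$. So $\mathcal D(Q)\ge\eta d/2$, and Theorem 2(b) applies. ∎

## A Omitted proofs

### A.1 Proof of Lemma 5

By [BCE+22], averaged Langevin Monte Carlo reaches total variation $\varepsilon$ in $\operatorname{poly}(d,\beta,C_1,K_0,1/\varepsilon)$ steps, where $K_0$ bounds the KL divergence of the initial law from $\nu$. We start from $\mathcal N(0,I)$.

For the analysis, normalize $U$ so that $\nu=e^{-U}$. Average the inequality
$$
U(y)\le U(X)+\langle\nabla U(X),y-X\rangle+\tfrac\beta2\|y-X\|^2
$$
over $X\sim\nu$. Integration by parts shows that the middle term has mean $-d$. The entropy $\mathbb E\,U(X)$ is at most $\frac d2\log(2\pi eM/d)$. So
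$$
U(y)\le\tfrac d2\log(2\pi eM/d)+\beta(\|y\|^2+M),
$$
and $K_0=\operatorname{poly}(d,\beta,M)$. ∎

### A.2 Proof of Lemma 12

Since $|\phi_j|\le1$ and $\phi_j(0)=1$, we have $|\psi-1|\le e^{1/4}-1<0.3$ and $\psi(h,0)=e^h$. A Gaussian change of variables in $\mathbb R^{4j}$ gives
$$
\mathbb E\,\phi_j(y+\sqrt t\,g)=\mathbb E\big[e^{-t\|g_j\|^2/2}\cos(y\|g_j\|)\big]=(1+t)^{-2j}\phi_j\big(y/\sqrt{1+t}\big).
$$
Summing over $j$ proves (a).

The first three derivatives of $\phi_j$ are $O(j^{3/2})$, and $\psi\ge0.7$. So all partial derivatives of $\ell$ of order at most three are bounded by a universal constant $C_0$. As $\ell(0,y)=0$, we get $|\ell_{yy}|\le C_0h$.

The function $\phi_1$ is the characteristic function of a symmetric law with a density. It is continuous, never equals $-1$, and tends to $0$ at infinity. Hence $\inf\phi_1\ge-1+c_0$ for some $c_0\in(0,1/2]$. Since $\ell_h(0,y)=\phi_1(y)$, part (c) follows.

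For (b), let $p_j(h)=e^{-h}h^j/j!$ and
$$
D(h,y)=\sum_{j\ge1}p_j(h)\,(1-\phi_j(y)).
$$
Then $\psi=e^h(1-D)$, and so
$$
\gamma=\frac{D_h}{1-D},\qquad\ell_{hh}=-\frac{D_{hh}}{1-D}-\gamma^2 .
$$
For $0<h\le1/4$ and $j\ge1$, we have $p_j'=p_j(j/h-1)\ge0$. For $j\ge2$, we have $p_j''=p_j((j-h)^2-j)/h^2\ge0$. Also $-p_1''=(2-h)e^{-h}\le3p_1'$. Thus $\gamma\ge0$ and $\ell_{hh}\le3\gamma$, and both extend to $h=0$ by continuity.

Next, $|\ell_h|\le e^{1/4}/0.7<2$, so $\gamma\le3$. Finally, $\gamma(h,\cdot)$ is a nonnegative function on $\mathbb R$ whose second derivative is at most $C_0$. Therefore $\ell_{hy}^2=\gamma_y^2\le2C_0\gamma$. ∎
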